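# The Approximation Threshold of Polarized Communities in Sparse Signed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The 2-Polarized-Communities problem (2PC) asks for a nonzero vector $x\in\{-1,0,1\}^n$ that maximizes $x^TAx/x^Tx$, where $A$ is the adjacency matrix of a signed network. The known approximation ratios grow polynomially with $n$, although the networks of interest are large and sparse.

We determine, up to logarithmic factors, how well 2PC can be approximated as a function of sparsity. For networks of degeneracy $d$ we give a randomized polynomial-time algorithm with ratio $O(d^{2/3}\log^{3/2}d)$, whatever the number of vertices and the maximum degree. Conversely, for every sufficiently large $d$, it is NP-hard to approximate 2PC within $\Omega(d^{2/3}/\log^{10/3}d)$, even when the maximum degree is at most $d$. In particular, no constant ratio is achievable unless P = NP.

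The exponent $2/3$ is specific to signed networks. With arbitrary edge weights and maximum degree $d$, the threshold is $d^{1-o(1)}$.

## 1 Introduction

A controversy in a social network usually involves two camps and a large majority of bystanders. Bonchi, Galimberti, Gionis, Ordozgoiti and Ruffo [8] formalized the search for the two camps as the 2PC problem. Its objective, called *polarity*, rewards friendly edges inside a camp and hostile edges between camps, penalizes the opposite, and divides by the number of participants. They prove NP-hardness, state an $O(\sqrt n)$ guarantee for a spectral algorithm, and ask whether this factor can be improved.

A guarantee that grows with $n$ says little about a large social network. Such networks have hubs of very high degree, but their degeneracy is typically far smaller than their size. It is therefore natural to ask whether the quality of the solution can be guaranteed in terms of sparsity alone, and what the best such guarantee is.

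On networks of degeneracy $d$, a single edge is a $2d$-approximation. By analogy with the bound $\sqrt n$, one might expect the right answer to be $\sqrt d$. By analogy with quadratic programming over $\{-1,1\}^n$, one might hope for $\log d$. We show that the answer is $d^{2/3}$.

Both sides of this threshold come from a cubic relation. The entries of a signed adjacency matrix satisfy $a^3=a$. This lets us bound the optimum, essentially, by the cube of a quantity that we can compute and round. In the other direction, there are strongly regular graphs whose degree is about the cube of their second eigenvalue, and we build hard instances from them.

Our contributions are as follows.

- We prove that it is NP-hard to distinguish networks of maximum degree $d$ and polarity $d^{1-o(1)}$ from those of polarity at most $d^{1/3+o(1)}$ (Theorem 1). This rules out every constant ratio under P ≠ NP, which Bhaskara et al. [5] left open even for weighted networks.
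- We give an algorithm with the matching ratio $d^{2/3+o(1)}$ for all networks of degeneracy $d$ (Theorem 3).
- We show that with arbitrary weights, returning the heaviest edge is optimal in terms of the maximum degree, up to a factor $O(\log^2 d)$ (Theorem 2).

Section 2 reviews earlier work. Section 3 states the problem and the hardness results, which are proved in the Appendix. Section 4 presents the algorithm, and Section 5 lists open questions.

## 2 Background and related work

**Polarized communities.** Work following [8] includes spectral methods for more than two groups [17] and local search for related objectives [2].

**Quadratic programming with a ratio objective.** The weighted version of 2PC was studied earlier, as QP-Ratio, by Bhaskara, Charikar, Manokaran and Vijayaraghavan [5]. They obtain ratio $\tilde O(n^{1/3})$ in general and $\tilde O(n^{1/4})$ on bipartite graphs. Under P ≠ NP they exclude only an approximation scheme. Their evidence against constant ratios rests on a hypothesis about random $k$-AND formulas or on a ratio version of Unique Games. We use their subsampling step in Lemma 2.

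**Sparse instances.** Without the denominator, the problem has an $O(\log\chi)$-approximation on graphs of chromatic number $\chi$ [1]; see also [11]. Optimal dependence on the degree has been studied for other problems, recently for Max-Cut [9]. We know of no earlier result of this kind for 2PC or QP-Ratio.

**Entrywise products and eigenvalues.** A $d$-regular graph of density bounded below $1/2$ has second eigenvalue $\Omega(d^{1/3})$. This is due to Balla. Räty, Sudakov and Tomon [16] discuss it together with a related argument of Ihringer, and show tightness using strongly regular graphs of Metz. A short proof by the Schur product theorem appears in [4], and later developments include [13, 14]. We borrow two ideas from this line of work: taking entrywise powers of a positive semidefinite shift of an adjacency matrix, and using graphs that are extremal for this bound.

**Hardness of norm problems.** Bhaskara and Vijayaraghavan [6] prove hardness for matrix $p$-norms by forcing near-optimal vectors to be nearly Boolean and then taking tensor powers. Step 2 of our reduction follows that approach. Bhattiprolu [7] recently proved almost-polynomial hardness for the related problem of $\ell_1\to\ell_2$ subspace distortion, by a randomized reduction with non-local tests. For a tight bound in terms of $d$ we need a local reduction, so we unfold the tensor power into a chain of bounded-degree stages.

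## 3 Problem statement

A signed network $G=(V,E_+,E_-)$ is a simple graph on $n$ vertices whose edges are marked positive or negative. Its adjacency matrix $A$ is symmetric, has zero diagonal, and has entries in $\{-1,0,1\}$. We assume that there is at least one edge.

**Problem 1 (2PC [8]).** Given a signed network, find a nonzero $x\in\{-1,0,1\}^n$ that maximizes the polarity $x^TAx/x^Tx$.

We write $\mathrm{OPT}$ for the optimum. The *degeneracy* of $G$ is the least $d$ such that every nonempty subgraph has a vertex of degree at most $d$. It is at most the maximum degree. A network of degeneracy $d$ can be properly colored with $d+1$ colors in polynomial time, and any $k$ of its vertices span at most $dk$ edges. A single edge with suitably signed endpoints has polarity $1$. Hence
$$1\le \mathrm{OPT}\le 2d .$$

**Theorem 1.** *There are constants $c,C>0$ such that, for every sufficiently large $d$, it is NP-hard to distinguish the following cases for a signed network of maximum degree at most $d$:*
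$$\mathrm{OPT}\ge \frac{c\,d}{\log^2 d}\qquad\text{and}\qquad \mathrm{OPT}\le C\,d^{1/3}\log^{4/3}d .$$
*Hence 2PC is NP-hard to approximate within $\Omega(d^{2/3}/\log^{10/3}d)$ on these networks.*

The reduction is deterministic and takes time $N^{O(\log d)}$ on a formula of size $N$. Choosing $\log d=(\log N)^{a}$ for a large constant $a$ gives $\log n=O((\log N)^{a+1})$, and therefore the second part of the next statement.

**Corollary 1.** *2PC has no constant-factor approximation unless P = NP. For every $\varepsilon>0$, it has no $2^{\log^{1-\varepsilon}n}$-approximation unless NP has quasi-polynomial-time algorithms.*

Now allow arbitrary edge weights, with largest absolute value $w$ and maximum degree $d$. Then $w\le\mathrm{OPT}\le dw$, so the heaviest edge is a $d$-approximation. This is nearly the best possible.

**Theorem 2.** *For every sufficiently large $d$, weighted 2PC on networks of maximum degree at most $d$ is NP-hard to approximate within $\Omega(d/\log^2 d)$.*

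An algorithm that matches Theorem 1 must therefore use the fact that the weights are $\pm1$.

## 4 Algorithms

We write $\langle A,Y\rangle=\sum_{i,j}A_{ij}Y_{ij}$. The matrix $|Y|$ has entries $|Y_{ij}|$, and $Y_j$ is the $j$-th row of $Y$. Norms without a subscript are Euclidean.

For $0<\eta\le1$, consider the convex program
$$\beta_\eta=\max\Big\{\langle A,Y\rangle-\eta\langle |A|,|Y|\rangle\ :\ Y\succeq0,\ \ \sum_j\|Y_j\|\le1\Big\}.\tag{1}$$
This program is not a relaxation of 2PC: its value can be far below $\mathrm{OPT}$. The constraint on the rows allows us to round its solutions with little loss. The penalty term makes that loss independent of $n$. We treat (1) as solved exactly, since an additive error of a small constant affects only the constants below.

> **Algorithm 1: Row-Norm**
>
> Input: a signed adjacency matrix $A$ of degeneracy $d$.
>
> 1. Take a single edge as the first candidate.
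> 2. For each $\eta\in\{1,\frac12,\frac14,\dots\}$ with $\eta\ge 1/(120d)$, solve (1) and round the solution by Lemma 3.
> 3. Output the candidate of largest polarity.

**Theorem 3.** *Row-Norm runs in polynomial time and gives an $O(d^{2/3}\log^{3/2}(d+1))$-approximation in expectation.*

We first show that (1) has a large value whenever 2PC does. This is the step that uses $A_{ij}^3=A_{ij}$.

**Lemma 1.** *With $\beta=\beta_\eta$, we have $\mathrm{OPT}\le 10\beta^3+8\beta\sqrt d+30\eta d$.*

*Proof.* Let $\mathcal R$ be the compact convex set of matrices $R=F+L$ such that

- $F=(K+K^T)/2$, where every row of $K$ has norm at most $\beta$;
- $L$ is symmetric and $|L_{ij}|\le\eta|A_{ij}|$ for all $i,j$.

By homogeneity, every $Y\succeq0$ satisfies
$$\langle A,Y\rangle\le\beta\sum_j\|Y_j\|+\eta\langle|A|,|Y|\rangle=\max_{R\in\mathcal R}\langle R,Y\rangle .$$
The minimax theorem, applied to $\mathcal R$ and $\{Y\succeq0:\operatorname{tr}Y=1\}$, gives $R=F+L\in\mathcal R$ with $R-A\succeq0$.

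By the Schur product theorem, the entrywise cube of $R-A$ is also positive semidefinite. Its entries are
$$(R_{ij}-A_{ij})^3=-A_{ij}+3R_{ij}A_{ij}^2-3R_{ij}^2A_{ij}+R_{ij}^3 .$$
Let $x$ be an optimal solution, with support $S$ of size $k$. Evaluating the cubed matrix at $x$ gives
$$
\begin{aligned}
x^TAx&\le\sum_{i,j\in S}\big(3|R_{ij}||A_{ij}|+3R_{ij}^2|A_{ij}|+|R_{ij}|^3\big)\\
&\le\sum_{i,j\in S}\big(10|F_{ij}|^3+5|F_{ij}||A_{ij}|+15\eta|A_{ij}|\big).
\end{aligned}
$$
The second line uses $2R_{ij}^2\le|R_{ij}|+|R_{ij}|^3$ and $|R_{ij}|^3\le4|F_{ij}|^3+4\eta|A_{ij}|$.

Finally, we have
$$|F_{ij}|\le\beta,\qquad \sum_{i,j\in S}F_{ij}^2\le\beta^2k,\qquad \sum_{i,j\in S}|A_{ij}|\le2dk .$$
By Cauchy–Schwarz, $x^TAx\le(10\beta^3+5\beta\sqrt{2d}+30\eta d)\,k$. ∎

We turn to rounding. For a family of vectors $u=(u_i)_{i\in V}$, define
$$\operatorname{val}(u)=\sum_{i,j}A_{ij}\langle u_i,u_j\rangle,\qquad \operatorname{cost}(u)=\Big(\max_i\|u_i\|\Big)\sum_i\|u_i\| .$$

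We use the following theorem of Alon, Makarychev, Makarychev and Naor [1]. Given a $\chi$-colorable graph with edge weights $A_{ij}$, where $\chi\geq 2$, and unit vectors $u_i$ of positive value, a randomized polynomial-time algorithm finds signs $x_i\in\{-1,1\}$ with $\mathbb E[x^TAx]=\Omega(\operatorname{val}(u)/\log\chi)$. The next lemma combines it with the subsampling argument of [5, Lemma 2.2].

**Lemma 2.** *Given $u$ with $\operatorname{val}(u)>0$, one can find in polynomial time a solution of expected polarity*
$$\Omega\!\left(\frac{\operatorname{val}(u)}{\operatorname{cost}(u)\log(d+1)}\right).$$

*Proof.* Let $\tau=\max_i\|u_i\|$ and $\rho=\operatorname{val}(u)/(2\operatorname{cost}(u))$. Put each $i$ in a set $S$ independently with probability $\|u_i\|/\tau$, and let $\hat u_i=u_i/\|u_i\|$ for $i\in S$. Since $A$ has zero diagonal,
$$\mathbb E\Big[\sum_{i,j\in S}A_{ij}\langle\hat u_i,\hat u_j\rangle-\rho|S|\Big]=\frac{\operatorname{val}(u)-\rho\operatorname{cost}(u)}{\tau^2}>0 .$$
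The method of conditional expectations finds a set $S$ for which the bracket is positive. In particular, $S$ is nonempty. Apply the theorem of [1] to the subgraph induced by $S$, and set $x_i=0$ outside $S$. ∎

The vectors representing a solution of (1) may have very different lengths, so their cost may be large. We split them into orthogonal pieces of small total cost.

**Lemma 3.** *Given a feasible solution $Y$ of (1) with objective value $\beta>0$, one can find in polynomial time a solution of expected polarity $\Omega\big(\beta\sqrt\eta/\log^{3/2}(d+1)\big)$.*

*Proof.* Let $\omega_j=\|Y_j\|$, and discard the vertices with $\omega_j=0$. Group the others into levels
$$V_\ell=\{j:4^{-\ell-1}<\omega_j\le4^{-\ell}\},\qquad \ell=0,1,2,\dots$$
Then $\sum_\ell4^{-\ell}|V_\ell|\le4$. Put $t=\lceil\log_4(d+1)\rceil$, and call an edge *long* if the levels of its endpoints differ by more than $t$.

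Let $H_\ell=\bigcup_{k<\ell-t}V_k$. For $j\in V_\ell$, let $n_j$ be the number of neighbors of $j$ in $H_\ell$. By Cauchy–Schwarz, long edges contribute at most $2\sum_j\omega_j\sqrt{n_j}$ to $\langle|A|,|Y|\rangle$.

**Case 1: $\sum_j\omega_j\sqrt{n_j}\ge\beta/4$.** Split each $V_\ell$ into independent sets $V_{\ell,1},\dots,V_{\ell,d+1}$. For each nonempty $V_{\ell,c}$, form a candidate as follows. Give the vertices of $H_\ell$ independent uniform signs. Give each $j\in V_{\ell,c}$ the sign of $\sum_{i\in H_\ell}A_{ij}x_i$, breaking ties arbitrarily. Set all other entries to zero.

Edges inside $H_\ell$ contribute zero in expectation, and $V_{\ell,c}$ spans no edge. By Khintchine's inequality, a sum of $n_j$ random signs has expected absolute value at least $\sqrt{n_j/2}$. So the candidate has expected numerator at least $\sum_{j\in V_{\ell,c}}\sqrt{n_j}$, and its denominator is $|V_{\ell,c}|+|H_\ell|$.

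Give this candidate weight $4^{-\ell}$. The weighted expected numerators sum to at least $\beta/4$. The weighted denominators sum to at most
$$4+(d+1)\sum_k|V_k|\sum_{\ell>k+t}4^{-\ell}\le4+\tfrac43(d+1)4^{-t}\le6 .$$
Hence some candidate has expected polarity at least $\beta/24$. We return the best candidate.

**Case 2: $\sum_j\omega_j\sqrt{n_j}<\beta/4$.** Let $W=\lceil t/\eta\rceil$. Cut the levels into intervals of $W$ consecutive levels, with a uniformly random shift. Let $Y'$ be obtained from $Y$ by zeroing all entries between different intervals. Then $Y'\succeq0$.

An edge that is not long is cut with probability at most $t/W\le\eta$. So one of the $W$ shifts gives
$$\langle A,Y'\rangle\ge\langle A,Y\rangle-\eta\langle|A|,|Y|\rangle-\beta/2=\beta/2 .$$
Fix this shift. Row $j$ of $Y'$ has norm at most $\omega_j$, and its support meets at most $W$ levels.

Let $z_j$ be vectors with Gram matrix $Z=Y'+\operatorname{diag}(\omega)$. Then $\|z_j\|^2\le2\omega_j$. Let $\Pi_\ell$ be the orthogonal projection onto the span of $\{z_i:i\in V_0\cup\dots\cup V_\ell\}$, with $\Pi_{-1}=0$. Define
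$$u^\ell_j=(\Pi_\ell-\Pi_{\ell-1})z_j .$$
These pieces are orthogonal for different $\ell$, and $A$ has zero diagonal. Therefore
$$\sum_\ell\operatorname{val}(u^\ell)=\langle A,Z\rangle=\langle A,Y'\rangle\ge\beta/2 .\tag{2}$$

We now bound the total cost. We have $u_j^\ell=0$ when the level of $j$ is less than $\ell$. Thus $\max_j\|u^\ell_j\|\le\sqrt2\cdot2^{-\ell}$, and
$$\sum_\ell\operatorname{cost}(u^\ell)\le\sum_h\sum_{j\in V_h}\ \sum_{\ell\le h}\sqrt2\cdot2^{-\ell}\|u^\ell_j\| .\tag{3}$$

Fix $j\in V_h$. The term $\ell=h$ is at most $\sqrt2\cdot2\sqrt{\omega_j}\cdot\sqrt{2\omega_j}=4\omega_j$. For $k<h$, put $y_k=(\sum_{i\in V_k}{Y'_{ij}}^2)^{1/2}$. Let $\ell<h$ and $S=V_0\cup\dots\cup V_\ell$. Since $Z_{SS}\succeq\operatorname{diag}(\omega_i)_{i\in S}$,
$$\|u_j^\ell\|^2\le\|\Pi_\ell z_j\|^2=Z_{jS}Z_{SS}^{-1}Z_{Sj}\le\sum_{i\in S}\frac{{Y'_{ij}}^2}{\omega_i}\le\sum_{k\le\ell}4^{k+1}y_k^2 .$$
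At most $W$ of the $y_k$ are nonzero, and $\sum_ky_k^2\le\omega_j^2$. Consequently
$$\sum_{\ell<h}2^{-\ell}\|u^\ell_j\|\le2\sum_{k<h}y_k\sum_{\ell\ge k}2^{k-\ell}=4\sum_{k<h}y_k\le4\sqrt W\,\omega_j .$$
Since $\sum_j\omega_j\le1$, the right side of (3) is at most $4+4\sqrt{2W}\le10\sqrt W$.

By (2), some nonzero family $u^\ell$ has $\operatorname{val}(u^\ell)/\operatorname{cost}(u^\ell)\ge\beta/(20\sqrt W)$. Only the at most $n$ nonempty levels need to be examined. Apply Lemma 2 to this family and use $W=O(\log(d+1)/\eta)$. ∎

*Proof of Theorem 3.* If $\mathrm{OPT}\le d^{2/3}$, the single edge suffices. Otherwise, consider the iteration in which
$$\frac{\mathrm{OPT}}{120d}<\eta\le\frac{\mathrm{OPT}}{60d}.$$
It exists because $1\le\mathrm{OPT}\le2d$. Lemma 1 gives $\mathrm{OPT}/2\le10\beta_\eta^3+8\beta_\eta\sqrt d$, so
$$\beta_\eta=\Omega\big(\min\{\mathrm{OPT}^{1/3},\ \mathrm{OPT}/\sqrt d\}\big).$$
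It follows that
$$\frac{\mathrm{OPT}}{\beta_\eta\sqrt\eta}=O\Big(\max\Big\{d^{1/2}\,\mathrm{OPT}^{1/6},\ \frac d{\sqrt{\mathrm{OPT}}}\Big\}\Big)=O(d^{2/3}),$$
where we used $d^{2/3}<\mathrm{OPT}\le2d$. Lemma 3 completes the proof. ∎

By Theorem 1, no randomized polynomial-time algorithm improves the exponent $2/3$ unless NP ⊆ BPP.

## 5 Conclusions and future work

The approximation threshold of 2PC is $d^{2/3}$ up to logarithmic factors, whether $d$ denotes the maximum degree or the degeneracy. Hubs therefore do not change the exponent, whereas edge weights do.

Three questions remain. Our bounds differ by a factor $O(\log^{29/6}d)$, which could be reduced. The optimal ratio as a function of $n$ alone is not determined here, since our hard instances have size $N^{O(\log d)}$. Finally, Row-Norm solves semidefinite programs, and we have not evaluated it experimentally. It would be useful to obtain the same guarantee at the cost of a few eigenvector computations.

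## A Appendix

Both hardness theorems follow from a statement about sparse systems of linear equations over the reals.

**Proposition 1.** *There are constants $\theta\in(0,1)$ and $\kappa$, with $\kappa$ a power of two, for which the following holds. Given a formula of size $N$ and an integer $r\ge1$, one can construct in time $N^{O(r)}$ a collection of linear forms $C$ whose nonzero coefficients are $\pm1$. Each form has at most $\kappa$ variables, and each variable occurs in at most $\kappa$ forms. With $P(f)=\sum_CC(f)^2$:*

1. *if the formula is satisfiable, some nonzero $f$ with entries in $\{-1,0,1\}$ has $P(f)=0$;*
2. *otherwise, every $f$ with entries in $[-1,1]$ satisfies*
$$\|f\|^2-300r^2P(f)\le9r\theta^r\|f\|_1 .\tag{4}$$

*Proof.* **Step 1: Hadamard tests.** A *test* consists of a block of $s$ distinct variables, an $s\times s$ Hadamard matrix, and a nonempty set of *allowed* rows. The other rows are *forbidden*. A $\pm1$ assignment passes the test if its restriction to the block is an allowed row or the negative of one.

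Start with a 3SAT instance having perfect completeness and a constant gap, as given by the PCP theorem [3]. Replace each clause $a\vee b\vee c$ by three constraints, saying that exactly one literal is true in each of
$$(\neg a,w_1,w_2),\qquad(b,w_2,w_3),\qquad(\neg c,w_3,w_4).$$
Here $w_1,\dots,w_4$ are new variables. They can be set to satisfy all three constraints exactly when the clause is true.

Encode true as $1$ and false as $-1$, and add a variable $x_0$. Write each constraint as $l_1+l_2+l_3+x_0=0$, where the $l_i$ are its literals. These equations are invariant under global negation, so we may assume $x_0=1$, and then they express the intended constraints. The $\pm1$ vectors of length four with sum zero are, up to sign, the three nonconstant rows of the Sylvester–Hadamard matrix.

Next apply the standard degree reduction [15]. Give each occurrence of a variable its own copy, and join the copies by equality constraints along a bounded-degree expander. Each equation is now a test of size four, with negated literals absorbed into the columns of its matrix. Each equality is a test of size two.

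We obtain $m=N^{O(1)}$ variables, each in $O(1)$ tests. If the formula is satisfiable, some assignment passes all tests. Otherwise every assignment fails at least $\varepsilon m$ tests, for a constant $\varepsilon>0$.

Finally, take a bounded-degree spectral expander on all $m$ variables [12]. On each of its non-loop edges add a *free* test, of size two with both rows allowed. Color the tests greedily with $B$ colors so that tests of the same color have disjoint blocks. Here $B\ge4$ is a constant power of two. Add tests of size one until the blocks of each color partition $[m]$.

**Step 2: a gap in the $4$-norm.** For a test of size $s$ and $g\in\mathbb R^s$, let $c_h=\langle h,g\rangle/s$ for each row $h$, and put
$$\varphi(g)=\|g\|_4^4-s\sum_{h\text{ allowed}}c_h^4 .$$
By Parseval's identity and Cauchy–Schwarz,
$$s\sum_{h\text{ allowed}}c_h^4\le s\Big(\sum_hc_h^2\Big)^2=\frac{\|g\|^4}{s}\le\|g\|_4^4 .$$
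So $\varphi(g)\ge0$, with equality only if $g$ is a multiple of an allowed row. For a free test, direct expansion gives $\varphi(g)=\frac34(g_1^2-g_2^2)^2$.

We claim that, for some constant $\delta\in(0,1)$, in the unsatisfiable case
$$\sum_{\text{tests}}\varphi(x|_{\text{block}})\ge\delta\|x\|_4^4\qquad\text{for all }x\in\mathbb R^m.\tag{5}$$

Normalize so that $\|x\|_4^4=m$, and suppose that the sum is less than $\delta m$. Let $\mu\le1$ be the mean of the $x_i^2$. The free tests and the spectral gap give
$$m(1-\mu^2)=\sum_i(x_i^2-\mu)^2=O(\delta m).$$
For small $\delta$ we get $\mu\ge3/4$, and all but $O(\delta m)$ variables have $x_i^2\in[1/2,2]$. The sign vector of $x$, with zeros signed arbitrarily, fails at least $\varepsilon m$ tests. For small $\delta$, at least $\varepsilon m/2$ of these involve only variables with $x_i^2\in[1/2,2]$.

The vectors $g$ with all $g_i^2\in[1/2,2]$ whose signs fail a given test form a compact set on which $\varphi>0$. There are finitely many types of tests, so $\varphi\ge\varphi_0$ on all these sets for a constant $\varphi_0>0$. The sum is then at least $\varepsilon\varphi_0m/2$. This is a contradiction for small $\delta$, which proves (5).

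**Step 3: a chain of stages.** A *stage* on a finite set is a partition of that set into blocks, each carrying a test. It defines a linear map $S$. For each block of size $s$ and each allowed row $h$, the vector $Sf$ has $s$ coordinates, all equal to $\langle h,f|_{\text{block}}\rangle/s$. Parseval's identity gives
$$\|f\|^2-\|Sf\|^2=\sum_{\text{blocks}}\ \sum_{h\text{ forbidden}}\frac{\langle h,f|_{\text{block}}\rangle^2}{s}.\tag{6}$$
In particular, $S$ does not increase Euclidean norms.

We use two stages on $\Omega=[B]\times[m]$.

- The stage $S'$ has blocks $[B]\times\{i\}$, with the Sylvester–Hadamard matrix and only the all-ones row allowed. It replaces the $B$ copies of each variable by their average, so we identify its output coordinates with $\Omega$.
- The stage $S''$ applies the tests of color $c$ to $\{c\}\times[m]$, for every $c$.

Let $T=S''S'$. If $x\in\mathbb R^m$ is the vector of averages of $f$, then in the unsatisfiable case (5) gives
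$$\|Tf\|_4^4=B\|x\|_4^4-\sum_{\text{tests}}\varphi(x|_{\text{block}})\le(B-\delta)\|x\|_4^4\le\theta^4\|f\|_4^4,$$
where $\theta=(1-\delta/B)^{1/4}$.

On $\mathbb R^{\Omega^r}$, apply $S'$ and then $S''$ to the first tensor factor, then to the second, and so on. Each of these operations is again a stage, with blocks of size at most $B$. We obtain stages $S_1,\dots,S_{2r}$ whose composition is $T^{\otimes r}$. Applying $T$ to one factor acts separately on each fiber. Hence, in the unsatisfiable case,
$$\|T^{\otimes r}g\|_4\le\theta^r\|g\|_4\qquad\text{for all }g.\tag{7}$$

**Step 4: the linear forms.** The variables are $f=(f_0,\dots,f_{2r})$, where $f_0$ is indexed by $\Omega^r$ and $f_j$ by the outputs of $S_j$. For each block of $S_j$, let $g$ be the restriction of $f_{j-1}$ to that block. Include the following forms:

- $\langle h,g\rangle$, for each forbidden row $h$;
- $y_1+\dots+y_s-\langle h,g\rangle$ and $y_2-y_1,\dots,y_s-y_1$, for each allowed row $h$, where $y_1,\dots,y_s$ are the corresponding coordinates of $f_j$.

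The sparsity conditions hold with $\kappa=2B$.

Suppose that the formula is satisfiable, and let $a\in\{-1,1\}^\Omega$ consist of $B$ copies of an assignment passing all tests. Then $S'a=a$, and $S''a$ has entries in $\{-1,0,1\}$. Set $f_0=a^{\otimes r}$ and $f_j=S_jf_{j-1}$. Each $f_j$ is a tensor product of copies of $a$ and $S''a$. On each block of $S_j$, the vector $f_{j-1}$ is zero or is an allowed row up to sign. All forms vanish, which proves part 1.

Suppose now that the formula is unsatisfiable. Inequality (4) is trivial unless $300r^2P(f)<\|f\|^2$, so assume this. Let $P_j$ be the part of $P(f)$ coming from $S_j$. For an allowed row $h$, write $c=\langle h,g\rangle/s$ and let $\bar y$ be the mean of the $y_i$. Then
$$\sum_i(y_i-c)^2=\sum_i(y_i-\bar y)^2+s(\bar y-c)^2\le\sum_i(y_i-y_1)^2+\Big(\sum_iy_i-\langle h,g\rangle\Big)^2 .$$
Together with (6), this gives
$$\|f_j-S_jf_{j-1}\|^2+\big(\|f_{j-1}\|^2-\|S_jf_{j-1}\|^2\big)\le P_j .$$
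Therefore both $\|f_j-S_jf_{j-1}\|$ and $\big|\|f_j\|-\|f_{j-1}\|\big|$ are at most $\sqrt{2P_j}$.

Let $\nu=\max_j\|f_j\|$. Then $\|f\|^2\le3r\nu^2$, and
$$\sum_{j=1}^{2r}\sqrt{2P_j}\le\sqrt{4rP(f)}\le\nu/5 .$$
It follows that $\|f_{2r}\|\ge4\nu/5$. Since the stages are contractions, we also have $\|f_{2r}-T^{\otimes r}f_0\|\le\nu/5$. By Hölder's inequality and (7),
$$\frac{\nu^2}3\le\langle f_{2r},T^{\otimes r}f_0\rangle\le\theta^r\|f_{2r}\|_{4/3}\|f_0\|_4\le\theta^r\|f\|_1^{3/4}\|f\|_1^{1/4}.$$
The last step uses that the entries of $f$ lie in $[-1,1]$. Thus $\|f\|^2\le9r\theta^r\|f\|_1$, which proves (4). ∎

**Hardness for signed networks (Theorem 1).** We realize the left side of (4) with edges of weight $\pm1$. Each variable becomes a cluster of vertices. A strongly regular graph inside each cluster produces the term $\|f\|^2$, and edge-disjoint signed cliques produce the term $-P(f)$. Both are chosen so that a solution gains little by varying within a cluster.

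*Proof of Theorem 1.* Let $q$ be a sufficiently large power of two. Apply Proposition 1 with the least $r$ such that $\theta^r\le q^{-2}$. Then $r=\Theta(\log q)$.

*The positive term.* An elliptic quadric in the projective space $PG(3,q)$ has $q^2+1$ points, and every plane contains either $1$ or $q+1$ of them [10]. Let $\Gamma$ be the graph on $\mathbb F_q^4$ in which two vectors are adjacent if their difference spans a point of the quadric. It is regular of degree
$$k=(q-1)(q^2+1).$$
A nontrivial additive character corresponds to a plane. A point of the quadric contributes $q-1$ to the eigenvalue of this character if it lies on the plane, and $-1$ otherwise. So all nontrivial eigenvalues of $\Gamma$ equal $q-1$ or $q-1-q^2$.

*The clusters.* Color the variables greedily with $\kappa^2$ colors so that variables in a common form have different colors. Likewise color the forms with $\kappa^2$ colors so that forms sharing a variable have different colors.

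Let $\mathbb F$ be the field of size $\kappa q^2$. Partition it into sets $I_1,\dots,I_{\kappa^2}$ of size $q^2/\kappa$. For each variable $v$ of color $c$, create a cluster of vertices $\{v\}\times\mathbb F\times I_c$. It has exactly $q^4$ vertices. Place a copy of $\Gamma$ on it in an arbitrary way. Let $A_\Gamma$ be the adjacency matrix of the union of these copies.

*The negative term.* Put
$$h=\lceil300r^2\kappa k/q^2\rceil=O(q\log^2q).$$
For large $q$ there are disjoint sets $J_1,\dots,J_{\kappa^2}\subseteq\mathbb F$, each of size $h$. For each form $C=\sum_v\sigma_vf_v$ of color $c$, each $\alpha\in J_c$ and each $\lambda\in\mathbb F$, define a vector on the vertices by
$$g_{C,\alpha,\lambda}(v,a,b)=\begin{cases}\sigma_v&\text{if $v$ occurs in $C$ and }a+\alpha b=\lambda,\\0&\text{otherwise.}\end{cases}$$
Its support has $q^2/\kappa$ vertices in each cluster of $C$, and so at most $q^2$ vertices in total.

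Two distinct vertices $(v,a,b)$ and $(v',a',b')$ lie together in at most one of these supports. To see this, suppose that they lie in a common support. Then $(a,b)\ne(a',b')$, because distinct variables of a form have disjoint sets $I_c$. The equation $a+\alpha b=a'+\alpha b'$ therefore determines $\alpha$, and hence $\lambda$ and the color of $C$. At most one form of that color contains $v$.

Let $M=\sum gg^T$, summed over all these vectors. Its off-diagonal entries lie in $\{-1,0,1\}$, and within a cluster they lie in $\{0,1\}$. Its diagonal entries lie between $0$ and $\kappa h$. Thus
$$A=A_\Gamma-M+\operatorname{diag}(M)$$
is the adjacency matrix of a signed network, where $\operatorname{diag}(M)$ is the diagonal part of $M$. The maximum degree is at most $k+\kappa hq^2=O(q^3\log^2q)$.

*The satisfiable case.* Take $f$ from part 1 of Proposition 1, and let $x$ equal $f_v$ throughout the cluster of $v$. Then $\langle g_{C,\alpha,\lambda},x\rangle=(q^2/\kappa)\,C(f)=0$ for all $C,\alpha,\lambda$. Hence $x^TAx\ge x^TA_\Gamma x=k\|x\|^2$, and $\mathrm{OPT}\ge k$.

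*The unsatisfiable case.* Let $x$ be any nonzero vector with entries in $\{-1,0,1\}$, and let $f_v\in[-1,1]$ be its mean on the cluster of $v$. Then $q^4\|f\|_1\le\|x\|^2$. The spectrum of $\Gamma$ gives
$$x^TA_\Gamma x\le kq^4\|f\|^2+q\|x\|^2 .$$
For fixed $C$ and $\alpha$, we have $\sum_\lambda\langle g_{C,\alpha,\lambda},x\rangle=q^4C(f)$. Cauchy–Schwarz over the $\kappa q^2$ values of $\lambda$ gives
$$x^TMx\ge\frac{hq^8}{\kappa q^2}P(f)\ge300r^2kq^4P(f).$$
Combining these bounds with (4), we obtain
$$
\begin{aligned}
x^TAx&\le kq^4\big(\|f\|^2-300r^2P(f)\big)+(q+\kappa h)\|x\|^2\\
&\le\big(9r\theta^rk+q+\kappa h\big)\|x\|^2 .
\end{aligned}
$$
Since $\theta^rk\le q$, this shows that $\mathrm{OPT}=O(q\log^2q)$.

Given $d$, choose the largest power of two $q$ for which the degree bound is at most $d$. Then $q=\Theta((d/\log^2d)^{1/3})$. The two cases give $\mathrm{OPT}=\Omega(d/\log^2d)$ and $\mathrm{OPT}=O(d^{1/3}\log^{4/3}d)$, respectively. The construction takes time $N^{O(\log d)}$. ∎

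**Hardness for weighted networks (Theorem 2).** With weights available, no combinatorial gadget is needed.

*Proof of Theorem 2.* Let $p=\lfloor d/\kappa^2\rfloor$, and apply Proposition 1 with the least $r$ such that $\theta^r\le1/p$. Replace each variable $v$ by a cluster of $p$ vertices, and let $s_v$ be the sum of $x$ over this cluster.

Let $A$ be the matrix of the quadratic form $x\mapsto\|s\|^2-300r^2P(s)$ with its diagonal deleted. The deleted entries lie in $[-300r^2\kappa,\,1]$, and the maximum degree is at most $\kappa^2p\le d$.

In the satisfiable case, copying $f$ onto the clusters gives polarity at least $p-1$. In the unsatisfiable case, apply (4) to $f=s/p$ and use $p\|f\|_1\le\|x\|^2$. Every solution then has polarity at most
$$9r\theta^rp+300r^2\kappa=O(\log^2d).$$
The ratio between the two cases is $\Omega(d/\log^2d)$. ∎
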